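# Per-Task Pricing Is Order-Optimal among Communication-Efficient Universally Truthful Crowdsensing Auctions for a Fixed Number of Subadditive Users

Claude

*Autonomous unpublished manuscript*

Abstract—**Crowdsensing auctions such as BidGuard assume that each user has one private number, the cost of a known bundle of tasks. We study the case where the cost of every bundle is private. There are $m$ tasks and a fixed number $n\ge2$ of users. A task may be assigned to several users, and nonempty bundles cost between $1$ and $b_{max}\le \mathrm{poly}(m)$. For subadditive costs and $b_{max}\ge m^3$, we prove that the best approximation ratio of a universally truthful mechanism with polynomial communication is $\Theta(m)$. Simple per-task pricing attains this order, whereas ratio $O(\log m)$ is possible without incentives. For XOS costs in the same range, we prove a lower bound of $\Omega(m/\log m)$, against a constant ratio without incentives. We also treat truthfulness in expectation, the weaker notion used by BidGuard. For both cost classes and $b_{max}\ge\sqrt m$, polynomial communication forces ratio $\Omega(\sqrt{m/\log m})$. When $b_{max}=o(\sqrt{m/\log m})$, the best ratio is $\Theta(b_{max})$, which is attained with perfect bid privacy by ignoring the bids.**

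## I. Introduction

A crowdsensing platform collects data by hiring smartphone users to perform sensing tasks. Each user spends time, energy and travel on the tasks she accepts, and only she knows how much. The platform wants every task completed at low social cost, so it must give the users a reason to report their costs honestly.

Reverse auctions are the usual tool for this purpose [8, 23]. Lin *et al.* [14] asked for an auction that is efficient, individually rational, truthful and differentially private, and whose social cost is within a logarithmic factor of the optimum. They proposed BidGuard for a model in which each user has one task set and one cost, and never misreports the task set. In a footnote they single out the case where both can be misreported. The difficulty they identify is that the true cost of a sub-bundle is unknown.

The direct way to remove this assumption is to make the cost of every bundle private. It is natural to require only that costs be *subadditive*, since a user can always perform two bundles one after the other. Efficiency and truthfulness are each easy to obtain in this model. The greedy cost-per-task rule behind BidGuard still has a logarithmic ratio, and the VCG mechanism is truthful and optimal if communication is unlimited. In auctions that sell goods, Lavi and Swamy [13] reconcile the two requirements by turning LP-based approximation algorithms into mechanisms that are truthful in expectation.

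In this paper, we show that they cannot be reconciled when the platform buys tasks. For deterministic and universally truthful mechanisms, we determine the loss up to a constant factor.

Our contributions are listed below. In all of them, $n\ge2$ is fixed, duplicate assignments are allowed, and nonempty bundles cost between $1$ and $b_{max}\le\mathrm{poly}(m)$.

- For subadditive costs and $b_{max}\ge m^3$, the optimal ratio of universally truthful mechanisms with polynomial communication is $\Theta(m)$. Thus no such mechanism improves on per-task pricing by more than a constant factor (Theorems 3 and 4, Corollary 1).
- For XOS costs and $b_{max}\ge m^3$, such mechanisms have ratio $\Omega(m/\log m)$. Without incentives, ratio $n+1$ is achievable (Theorem 2, Corollary 1).
- For either class and $b_{max}\ge\sqrt m$, mechanisms that are truthful in expectation and use polynomial communication have ratio $\Omega(\sqrt{m/\log m})$. This holds even if a lie may gain a small constant (Theorem 5, Corollary 2).
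- For either class and $b_{max}=o(\sqrt{m/\log m})$, the optimal ratio of the latter mechanisms is $\Theta(b_{max})$. In this range, requiring perfect bid privacy as well costs only a constant factor (Corollary 2).

The lower bounds use no complexity assumption. They do not require privacy or individual rationality.

Section II reviews earlier work. Section III gives the model and the upper bounds. Section IV proves the lower bound for universal truthfulness, and Section V the one for truthfulness in expectation. Section VI concludes.

## II. Related Work

Yang *et al.* [23] and Feng *et al.* [8] designed early truthful crowdsensing auctions, and Lin *et al.* [14] added bid privacy. Huang and Kannan [9] showed that the exponential mechanism can be made truthful for general preferences, but their mechanism is not efficient in general. Minooei and Swamy [15] studied covering problems in which a seller has several private costs, and gave truthful mechanisms for facility location and vertex cover. Nisan [16] studied the communication needed for covering without incentives.

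The gap between truthful mechanisms and algorithms has mostly been studied for auctions that sell goods. Polynomial gaps are known for value queries and for succinct inputs [4, 6, 7], and for VCG-based mechanisms [3, 19]. For unrestricted communication, Dobzinski [5] bounded the number of menus that an efficient truthful mechanism can offer. Using this, Assadi *et al.* [1] separated $3/4$ from $3/4-1/240$ for two XOS bidders. Ron *et al.* [22] separated $1/2$ from about $0.366$ for three bidders who are subadditive or single-minded. Qiu [18] gives a recent account. For public projects, a polynomial communication gap is known for deterministic mechanisms [17]. We know of no published counterpart of our bounds for covering auctions.

Some impossibility results first show that a mechanism must be an affine maximizer, for example when two bidders must share all items [12]. That route is unavailable here, because duplicate assignments allow mechanisms such as Algorithm 1.

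We borrow several ideas. Lemma 4.4 adapts the menu-counting argument of [5] to costs, and combining such a count with an information bound follows [1]. Lemma 4.7 is the standard argument for the index problem [11]. Adding incentive constraints along a path of types goes back to Rochet [21]. Encoding set disjointness by complementary bundles follows [16]. The main new ingredient is a pair of instance families in which both users lie at hidden positions of long chains of types.

## III. Model and Problem Formulation

This section defines the auction, states the properties we consider, and proves the upper bounds against which the lower bounds are measured.

### A. System Model

There is a set $\mathcal T$ of $m$ tasks, and there are $n\ge2$ users. We write $[k]=\{1,\dots,k\}$. User $i$ has a private monotone cost function $c_i$ on subsets of $\mathcal T$, with $c_i(\emptyset)=0$ and $1\le c_i(A)\le b_{max}$ for $A\ne\emptyset$. A task that she cannot reasonably perform is represented by a high cost.

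A function $c$ is *subadditive* if $c(A\cup B)\le c(A)+c(B)$ for all $A,B$. It is *XOS* if it is a maximum of nonnegative additive functions. XOS functions are subadditive, and both classes are closed under sums, maxima and positive scaling. For $S\subseteq\mathcal T$, we use the XOS function

$$\chi_S(A)=\begin{cases}1,&\text{if } A\cap S\neq\emptyset;\\0,&\text{otherwise.}\end{cases}$$

An outcome consists of payments $p_1,\dots,p_n$ and a *cover*, that is, bundles $A_1,\dots,A_n$ whose union is $\mathcal T$. Bundles may overlap, so our lower bounds also apply to mechanisms that always output partitions. The utility of user $i$ is $p_i-c_i(A_i)$. The social cost is $\sum_i c_i(A_i)$, and $\mathcal{OPT}$ is its minimum over all covers.

The users communicate on a shared blackboard and may use public random coins. The coins and the transcript determine the bundles, which must always form a cover. A mechanism *uses $C$ bits* if no execution writes more than $C$ bits. Local computation is free, and the protocol need not compute the payments. This model includes value and demand queries of bounded precision.

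### B. Threat Models

*Threats to Incentive:* A user may act according to any cost function in the class under consideration. She can therefore misreport both which tasks she can perform and what they cost.

*Threats to Privacy:* An observer may try to infer costs from the outcome. Our lower bounds make no privacy assumption, so they hold in particular for differentially private mechanisms with any parameters.

### C. Desired Properties

- **Communication Efficiency:** The mechanism uses $\mathrm{poly}(m)$ bits, for fixed $n$ and $b_{max}\le\mathrm{poly}(m)$.
- **Individual Rationality:** A truthful user has nonnegative utility.
- **Ratio $\alpha$:** On every profile, the expected social cost is at most $\alpha\cdot\mathcal{OPT}$.

*Definition 3.1:* (Universal Truthfulness). A deterministic mechanism is *truthful* if, for any reports of the others, each user maximizes her utility by reporting her true cost function. A mechanism is *universally truthful* if it is deterministic and truthful for every fixed value of its coins.

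*Definition 3.2:* (Truthfulness in Expectation). A mechanism with finite expected payments is *$\eta$-truthful* if, for any reports of the others, no misreport raises a user's expected utility by more than $\eta$. It is *truthful in expectation* if it is $0$-truthful.

We will use the following lower bound for unique set disjointness.

**Theorem 1:** [10, 20] Suppose two parties hold sets $X,Y\subseteq[M]$ with $|X\cap Y|\le1$. Every public-coin protocol that decides whether $X\cap Y=\emptyset$, with error at most $1/3$ on each such input, uses $\Omega(M)$ bits.

### D. Design Objective

We seek the smallest ratio compatible with truthfulness and communication efficiency. First we record what standard methods achieve without incentives. Let $H_m=\sum_{l=1}^m1/l$.

**Theorem 2:** Without incentive constraints, $\mathrm{poly}(n,m,b_{max})$ bits suffice for ratio $2H_m$ with subadditive costs, and for ratio $n+1$ with XOS costs.

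*Proof:* For subadditive costs, use the greedy rule [2, 16]. In each round, every user names a nonempty set of uncovered tasks with least cost per task. She announces its cost rounded up to a power of two, and the offer with the least announced cost per task is accepted. If $u$ tasks remain, restricting an optimal cover to them shows that some offer costs at most $\mathcal{OPT}/u$ per task. The accepted offer therefore costs at most $2\mathcal{OPT}/u$ per task. Summing over the rounds and using subadditivity gives ratio $2H_m$.

For XOS costs, let $\hat c_i(y)=\max_w w\cdot y$, where $w$ ranges over the additive functions defining $c_i$. Minimize the convex function $\sum_i\hat c_i(y_i)$ subject to $y_{it}\ge0$ and $\sum_i y_{it}=1$ for each task $t$. The minimum is at most $\mathcal{OPT}$.

Each user can supply a subgradient, whose entries lie in $[0,b_{max}]$. The projected subgradient method reaches additive error $1/n$ in polynomially many rounds, with subgradients rounded to inverse-polynomial precision. Give each task $t$ to a user with $y_{it}\ge1/n$. The social cost is at most $n(\mathcal{OPT}+1/n)\le(n+1)\mathcal{OPT}$. ■

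Algorithm 1 is the natural truthful baseline. It offers each user, for each task, roughly the lowest stand-alone cost among her competitors.

```
Algorithm 1: Per-Task Pricing
foreach user i and task t do
    user i announces q(i,t), the least power of two ≥ c_i({t});
foreach user i do
    foreach task t do π_i(t) ← min of q(l,t) over users l ≠ i;
    user i announces a bundle A_i maximizing π_i(A) − c_i(A),
        where π_i(A) is the sum of π_i(t) over t in A,
        and ties are broken toward larger bundles;
    p_i ← π_i(A_i);
return (A_1,…,A_n) and (p_1,…,p_n).
```

**Theorem 3:** For subadditive costs, Algorithm 1 is deterministic, truthful, individually rational and communication efficient, and it has ratio $2nm$.

*Proof:* The communication bound is immediate. A user's prices do not depend on her report, and she receives a best bundle at these prices, with the empty bundle available. This gives truthfulness and individual rationality.

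For a task $t$, let $i$ minimize $c_i(\{t\})$. Then $\pi_i(t)\ge c_i(\{t\})$, so by subadditivity adding $t$ never lowers her utility. Hence $t\in A_i$, and the output is a cover.

Finally, for any user $i$, let $O=\{t\in A_i: c_i(\{t\})\le\pi_i(t)\}$. She weakly prefers $A_i$ to $O$, so

$$c_i(A_i)\le c_i(O)+\pi_i(A_i\setminus O)\le\sum_{t\in A_i}\min\{c_i(\{t\}),\pi_i(t)\}.$$

Each term is at most $2\min_l c_l(\{t\})\le2\mathcal{OPT}$. ■

## IV. Lower Bound for Universal Truthfulness

In this section, we prove that the linear dependence on $m$ in Theorem 3 is necessary.

### A. Design Rationale

Two users share a pool of tasks. Each would save a constant by skipping one particular pool task, along with a few other tasks. The pool task is an entry of a large private table, and the relevant entry is selected by the tasks that the *other* user cannot afford. We arrange that both tables select the same task, so one user must be paid a constant to give up her saving.

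Truthfulness means that the payments offered to a user depend only on the other reports. With little communication, these payments reveal almost nothing about a typical entry of the other user's table. The mechanism must therefore offer a constant for a typical choice of skipped tasks. We place that choice at a random position in a chain of $k$ such choices, so the offers add up to $\Omega(k)$. A mechanism whose ratio is much smaller than $k$ cannot offer so much for work that another user can do at constant cost.

### B. Design of the Hard Instances

Fix $\alpha\ge1$ and set

$$k=\lceil2000\alpha\rceil,\quad j=\lfloor m/(6k)\rfloor,\quad K=3k,\quad Q=mK,\quad L=kQ.$$

Assume $j\ge1$. The construction uses an integer $r$ with $1\le r\le kj$, and a family $\mathcal C$ of $j$-element subsets of $[r+j]$, called *keys*. Let $N=|\mathcal C|$, and write $\bar x=[r+j]\setminus x$.

Fix disjoint task sets $W_1,W_2$ of size $r+kj$ each, and a pool $Z$ of $2k$ further tasks. These use at most $6kj\le m$ tasks.

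For each injection $\iota:[r+j]\to W_i$ and each table $\tau:\mathcal C\to Z$, Section IV-C supplies a cost function $h=h_{\iota,\tau}$ with the following properties for every key $x$.

- **(H1)** $\chi_{\mathcal T}\le h\le\frac54\chi_{\mathcal T}$.
- **(H2)** $h(A)\le1$ if $A$ is disjoint from $\iota(x)\cup\{\tau(x)\}$.
- **(H3)** $h(A)=\frac54$ if $A\supseteq\iota(\bar x)\cup\{\tau(x)\}$.

The *real experiment* draws an instance in three steps.

1) Independently for $i=1,2$, choose a position $a_i\in[k]$, an injection $\iota_i:[r+j]\to W_i$ and a key $x_i$, all uniformly. Put $E_i=\iota_i(\bar x_i)$ and $D_{i,a_i}=\iota_i(x_i)$. Split the remaining tasks of $W_i$ uniformly into $j$-element sets $D_{i,l}$ for $l\in[k]\setminus\{a_i\}$.

2) Choose uniformly random distinct pool tasks $t_{1,l}$ for $l<a_1$, $t_{2,l}$ for $l<a_2$, and $t^*$. Put $t_{1,a_1}=t_{2,a_2}=t^*$ and $Z_i=Z\setminus\{t_{i,l}:l<a_i\}$.

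3) For $i=1,2$, set $\tau_i(x_i)=t_{i,a_i}$. Draw every other entry of $\tau_i$ independently and uniformly from $Z_i$.

Whenever $t_{i,l}$ is defined, let $R_{i,l}=D_{i,l}\cup\{t_{i,l}\}$. For $i=1,2$, define

$$g_i=\chi_{\mathcal T}+L\chi_{E_{3-i}}+\sum_{l<a_i}\chi_{R_{i,l}},\qquad c_i=g_i-\chi_{\mathcal T}+h_{\iota_i,\tau_i}.\tag{1}$$

User $i$ has cost $c_i$, and $g_i$ is a comparison function. Users $3,\dots,n$ have the fixed cost $L\chi_{\mathcal T}$ throughout this section. Thus every user other than $i$ incurs cost at least $L$ for any task of $E_i$. By (H1) and (H2),

$$g_i\le c_i\le g_i+\chi_{R_{i,a_i}}.\tag{2}$$

The *reference cover* gives user 2 the sets $E_2$ and $W_1\setminus E_1$ and all the tasks $t_{1,l}$. It gives user 1 everything else. User 1 then avoids $E_2$ and every $R_{1,l}$, while user 2 avoids $E_1$ and every $R_{2,l}$ with $l<a_2$. Each incurs cost at most $5/4$, so $\mathcal{OPT}\le3$.

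### C. Design of Cost Functions

We give one function for each cost class. The XOS function needs a standard code.

*Lemma 4.1:* For every $s\ge1$, there is a family of at least $e^{s/8}$ subsets of $[2s]$, each of size $s$, such that $|y\setminus x|>s/4$ for distinct members $x,y$.

*Proof:* By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most an $e^{-s/8}$ fraction of $\{0,1\}^s$. Greedy selection therefore gives at least $e^{s/8}$ words at pairwise distance greater than $s/4$. Map a word $v$ to $\{(l,v_l):l\in[s]\}\subseteq[s]\times\{0,1\}$. ■

**Subadditive cost function:** Let $r=kj$, and let $\mathcal C$ contain all $j$-element subsets of $[r+j]$. Then $N\ge(k+1)^j$. Define

$$h(A)=\chi_{\mathcal T}(A)+\tfrac14\min_{y\in\mathcal C}\chi_{\iota(y)\cup\{\tau(y)\}}(A).\tag{3}$$

**XOS cost function:** Let $r=j$, and let $\mathcal C$ be the family of Lemma 4.1 with $s=j$. Then $N\ge e^{j/8}$. Define

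$$h(A)=\max\Big\{\chi_{\mathcal T}(A),\ \max_{y\in\mathcal C}\Big(\frac{|A\cap\iota(\bar y)|}{j}+\frac14\chi_{\{\tau(y)\}}(A)\Big)\Big\}.\tag{4}$$

*Lemma 4.2:* Function (3) is subadditive, function (4) is XOS, and both satisfy (H1)–(H3).

*Proof:* Function (3) is monotone and takes values in $\{1,5/4\}$ on nonempty sets. Hence it is subadditive and satisfies (H1). Taking $y=x$ gives (H2). For (H3), every key $y\ne x$ meets $\bar x$, and the term $y=x$ equals $1$ because $\tau(x)\in A$.

Function (4) is XOS by its form, and (H1) is immediate. The term $y=x$ gives (H3). Under the hypothesis of (H2), that term is at most $1$. For $y\ne x$, we have $|A\cap\iota(\bar y)|\le|\bar x\cap\bar y|=j-|y\setminus x|<3j/4$, so the other terms are also at most $1$. ■

### D. Analysis

**Theorem 4:** Let $n\ge2$, $b_{max}\ge m^3$ and $\alpha\ge1$. Put $k=\lceil2000\alpha\rceil$ and $j=\lfloor m/(6k)\rfloor$. If a universally truthful mechanism has ratio $\alpha$ and uses $C$ bits, then

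$$C+1\ge\begin{cases}(k+1)^j/10,&\text{for subadditive costs;}\\ e^{j/8}/10,&\text{for XOS costs.}\end{cases}$$

*Proof:* The case $j=0$ is trivial. Otherwise $k\le m/6$, and every cost function used in this section is at most $L+k+1\le m^3$.

Below we define an event $\mathcal B_i$ for each of users 1 and 2. By Lemma 4.5, one of them has probability at least $0.49$ in the real experiment. The construction is symmetric, so we may assume that it is $\mathcal B_1$. By Lemma 4.6, this event has probability at most $0.26$ in a second experiment. Lemma 4.7 then gives $\sqrt{(C+1)/(2N)}\ge0.23$, and hence $C+1\ge N/10$. It remains to prove these lemmas. ■

We begin with a bound along chains, which is also used in Section V. Fix the reports of all users except user 1. Let $E_c$ denote expectation when she reports $c$, and put $V(c)=E_c[c(A_1)-p_1]$. If the mechanism is $\eta$-truthful, then

$$V(c)\le V(c')+E_{c'}[(c-c')(A_1)]+\eta\tag{5}$$

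for all cost functions $c,c'$ in the class.

*Lemma 4.3:* Let the mechanism be $\eta$-truthful with ratio $\alpha$. Let $u_0$ be an XOS cost function, let $R_1,\dots,R_k\subseteq\mathcal T$, and put $u_a=u_0+\sum_{l\le a}\chi_{R_l}$, where $u_k\le b_{max}$. Suppose that some cover gives user 1 a bundle disjoint from every $R_l$ and has social cost at most $3$ when her cost is $u_0$. Then

$$V(u_k)-V(u_0)\le24\alpha+k/256+9\eta.$$

*Proof:* Let $G=\sum_{l}\chi_{R_l}$ and $v_\lambda=u_0+\lambda G$ for $\lambda\in[0,1]$. The given cover shows that $\mathcal{OPT}\le3$ under every $v_\lambda$. Hence $E_{v_\lambda}[\lambda G(A_1)]\le3\alpha$, and (5) gives

$$V(v_{2\lambda})-V(v_\lambda)\le3\alpha+\eta\qquad(\lambda=2^{-8},2^{-7},\dots,2^{-1}).$$

Since $G\le k$, (5) also gives $V(v_{1/256})-V(v_0)\le k/256+\eta$. Add these nine inequalities. ■

Next fix the coins $\omega$ and the report $c_2$. By truthfulness, all reports of user 1 that yield the same bundle $A$ yield the same payment $p(A)$. Call such a bundle *attainable*, and let $p_{max}$ be the largest of these payments. Define her *menu* by

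$$P(B)=\min\{p_{max}-p(A):A\subseteq B\text{ is attainable}\},$$

with $\min\emptyset=\infty$. Then $P$ is nonnegative and nonincreasing, and $P(\mathcal T)=0$. Put

$$U(c)=\min_{B\subseteq\mathcal T}\big(c(B)+P(B)\big).$$

If she reports $c$ and receives $A$, then

$$U(c)=c(A)+P(A)=c(A)+p_{max}-p(A).\tag{6}$$

Indeed, truthfulness and monotonicity of $c$ give $c(A)+p_{max}-p(A)\le c(B)+P(B)$ for every $B$, and $P(A)\le p_{max}-p(A)$.

Call $c_2$ *normal* if $P(\emptyset)>Q$. Let $f(B)$ be $\min\{P(B),K\}$ rounded down to a multiple of $1/16$. The *summary* $\mu$ of $c_2$ is the function $f$ if $c_2$ is normal, and a special symbol $\bot$ otherwise.

*Lemma 4.4:* For fixed $\omega$, the summary takes at most $2^C+1$ values.

*Proof:* For a summary $f\neq\bot$, define $c_f(\emptyset)=0$ and $c_f(B)=Q-f(B)$ for $B\ne\emptyset$. We first check that $c_f$ is XOS. For nonempty $A$, consider the additive function that spreads $c_f(A)$ evenly over $A$. On a superset $B$ of $A$, its value is $c_f(A)\le c_f(B)$. On any other nonempty $B$, its value is at most $Q(1-1/m)=Q-K\le c_f(B)$. Thus $c_f$ is the maximum of these additive functions.

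Let $c_2,c_2'$ be normal, with menus $P,P'$ and summaries $f,f'$. Suppose that $(c_f,c_2)$ and $(c_{f'},c_2')$ produce the same transcript. By the rectangle property of deterministic protocols, so do $(c_{f'},c_2)$ and $(c_f,c_2')$. User 1 therefore receives the same bundle $A$ on all four inputs.

On $(c_f,c_2)$, the function $c_f+P$ equals $Q$ at $\mathcal T$ and exceeds $Q$ at $\emptyset$. By (6), $A\ne\emptyset$ and $P(A)\le f(A)$. Hence $P(A)=f(A)$, and likewise $P'(A)=f'(A)$.

On $(c_{f'},c_2)$, equation (6) gives

$$P(B)-f'(B)\ge f(A)-f'(A)\qquad\text{for all }B\ne\emptyset.$$

Taking $B=\mathcal T$ yields $f(A)\le f'(A)$, and equality follows by symmetry. So $P\ge f'$ on nonempty sets. The values of $f'$ are multiples of $1/16$ and at most $K$, so $f\ge f'$ on these sets. By symmetry they are equal there, and both equal $K$ at $\emptyset$.

Distinct summaries other than $\bot$ therefore give distinct transcripts, of which there are at most $2^C$. ■

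Let $\tilde U(c)=\min_B(c(B)+f(B))$. The definition of $f$ gives

$$\tilde U(c)\le U(c),\qquad\text{and}\qquad U(c)\le\tilde U(c)+\tfrac1{16}\ \text{ whenever }\tilde U(c)<K.\tag{7}$$

Define $\mathcal B_1$ to be the event that

$$\mu=\bot,\quad\text{or}\quad\tilde U(c_1)\ge K,\quad\text{or}\quad\tilde U(c_1)-\tilde U(g_1)\ge\tfrac18.$$

This event is determined by $(\mu,c_1,g_1)$. Define $\mathcal B_2$ by exchanging the users. All probabilities below are over the instance and the independent coins $\omega$.

*Lemma 4.5:* In the real experiment, $Pr[\mathcal B_1]+Pr[\mathcal B_2]\ge0.98$.

*Proof:* Since $\mathcal{OPT}\le3$, the social cost is below $L$ with probability at least $1-3\alpha/L\ge0.98$. In that case users $3,\dots,n$ receive nothing, and user $i$ receives all of $E_i$ for $i=1,2$. One of these two users also receives $t^*$.

Suppose that it is user 1. By (H3) and (6),

$$U(c_1)-U(g_1)\ge c_1(A_1)-g_1(A_1)=\tfrac14.$$

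If $\mathcal B_1$ failed, (7) would bound the left side by $1/8+1/16<1/4$. Hence $\mathcal B_1$ holds. In the same way, $\mathcal B_2$ holds if user 2 receives $t^*$. ■

The *decoupled experiment* starts from the real one and redraws the pool tasks and the table of user 1. It chooses $t_{1,1},\dots,t_{1,k}$ afresh as uniformly random distinct tasks of $Z_2$, which is possible because $|Z_2|>k$. It then recomputes $Z_1$, redraws $\tau_1$ as in step 3, and defines $c_1,g_1$ by (1).

The function $c_2$ is unchanged. Inequality (2) and the stated properties of the reference cover remain valid, now with all $k$ sets $R_{1,l}$.

*Lemma 4.6:* In the decoupled experiment, $Pr[\mathcal B_1]\le0.26$.

*Proof:* Since $g_1\le c_1$, (7) shows that $\mathcal B_1$ implies one of three events: $\mu=\bot$, or $U(c_1)\ge K$, or $U(c_1)-U(g_1)\ge1/16$. We bound each of them.

For the first, fix $c_2$ and let user 1 report $2Q\chi_{\mathcal T}$. Then $\mathcal{OPT}\le2Q$. If she receives a nonempty bundle, (6) gives $P(\emptyset)\ge2Q$, so $c_2$ is normal. Otherwise the other users perform $E_1$, at cost at least $L$. Thus

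$$Pr[\mu=\bot]\le2\alpha Q/L=2\alpha/k.$$

For the second, fix the instance and let user 1 report $\chi_{\mathcal T}+k\chi_{E_2}$. The reference cover gives $\mathcal{OPT}\le3$, so her bundle $A$ meets $E_2$ with probability at most $3\alpha/k$. Comparing $A$ with $\mathcal T$ in (6) gives $P(A)\le k+1$. If $A$ avoids $E_2$, then also $c_1(A)\le k+1$, and so $U(c_1)\le2k+2<K$. Thus

$$Pr[U(c_1)\ge K]\le3\alpha/k.$$

For the third, condition on $c_2$, $E_1$, $E_2$ and $R_{1,1},\dots,R_{1,k}$. The joint law of these objects does not depend on $a_1$. Indeed, for every value of $a_1$, the tuple $(E_1,D_{1,1},\dots,D_{1,k})$ is a uniform ordered partition of $W_1$ with the prescribed sizes, and the tasks $t_{1,l}$ form a uniform sequence in $Z_2$. The position, injection, key, list and table of user 2 also have a law independent of $a_1$. Hence $a_1$ remains uniform after the conditioning.

Let $u_0=\chi_{\mathcal T}+L\chi_{E_2}$ and $u_a=u_0+\sum_{l\le a}\chi_{R_{1,l}}$. Then $g_1=u_{a_1-1}$, and (2) gives

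$$0\le U(c_1)-U(g_1)\le U(u_{a_1})-U(u_{a_1-1}).$$

For each $\omega$, subtract $p_{max}$ from the payment of user 1. This preserves truthfulness, and by (6) it makes $V(c)$ the expectation of $U(c)$ over $\omega$. Averaging over $a_1$ and applying Lemma 4.3 with $\eta=0$ and the reference cover, we obtain

$$E[U(c_1)-U(g_1)]\le\frac{V(u_k)-V(u_0)}k\le\frac{24\alpha}k+\frac1{256}.$$

By Markov's inequality, the third event has probability at most $384\alpha/k+1/16$. The three bounds sum to at most $389/2000+1/16<0.26$. ■

*Lemma 4.7:* The probabilities of $\mathcal B_1$ in the two experiments differ by at most $\sqrt{(C+1)/(2N)}$.

*Proof:* Condition on $\omega$, on all choices for user 1 in step 1, and on $a_2$, $\iota_2$, $(D_{2,l})_{l\ne a_2}$ and $(t_{2,l})_{l<a_2}$. These have the same law in both experiments.

Under this conditioning, $t^*$ is uniform in $Z_2$. The entries of $\tau_2$ are therefore independent and uniform in $Z_2$, and $x_2$ is uniform and independent of $\tau_2$. The function $c_2$, and hence $\mu$, is determined by $\tau_2$.

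Write $t=t_{1,a_1}$. In the real experiment, $t=\tau_2(x_2)$. In the decoupled experiment, $t$ is uniform in $Z_2$ and independent of $(\tau_2,x_2)$. Given $(\tau_2,x_2,t)$, both experiments draw $(t_{1,l})_{l<a_1}$ uniformly without repetition from $Z_2\setminus\{t\}$, and then draw $\tau_1$ by the same rule. Thus $(c_1,g_1)$ is obtained from $(x_2,t)$ by the same randomized map. It suffices to bound the total variation distance between the two laws of $(\mu,x_2,t)$.

Independence of the entries and Lemma 4.4 give, with information measured in nats,

$$\sum_{x\in\mathcal C}I(\tau_2(x);\mu)\le I(\tau_2;\mu)\le\ln(2^C+1)\le C+1.$$

By Pinsker's and Jensen's inequalities, the distance is at most

$$\frac1N\sum_{x\in\mathcal C}\sqrt{\frac{I(\tau_2(x);\mu)}2}\le\sqrt{\frac{C+1}{2N}}.$$

Averaging over the conditioning proves the lemma. ■

**Corollary 1:** Fix $n\ge2$, and let $m^3\le b_{max}\le\mathrm{poly}(m)$. For subadditive costs, the optimal ratio of communication-efficient universally truthful mechanisms is $\Theta(m)$. For XOS costs, it is $\Omega(m/\log m)$ and $O(m)$.

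*Proof:* Theorem 3 gives the upper bounds. Suppose that $C\le m^d$ for a constant $d\ge1$. For either class, Theorem 4 gives $j=O(d\log m)$. Since $k>m/(6j+6)$, we obtain $\alpha=\Omega(m/(d\log m))$. In particular, $k\ge\sqrt m$ for large $m$.

For subadditive costs, Theorem 4 now gives $m^{j/2}\le10(m^d+1)$. Hence $j\le2d+1$ for large $m$, and $\alpha=\Omega(m/d)$. ■

**Remarks:** Every cost value used above is a multiple of $1/(256j)$ and at most $m^3$. The lower bound therefore holds even when each cost value has $O(\log m)$ bits.

## V. Lower Bound for Truthfulness in Expectation

In this section, we treat the notion of truthfulness used by BidGuard.

### A. Design Rationale

Lemma 4.4 needs truthfulness for each value of the coins, so we now use Lemma 4.3 alone. We arrange the tasks in a $k\times k$ grid of cells. User 1 can save a constant by taking only a suitable half of every cell in one row. User 2 can do the same in one column.

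Neither user's report reveals the other's row or column. The chain bound then forces the mechanism to let both users keep their savings most of the time. Doing so in the cell where the row meets the column solves set disjointness.

### B. Design of the Hard Instances

Let $k=\lceil2000\alpha\rceil$ and $s=\lfloor m/(2k^2)\rfloor$. Assume $M=\lfloor e^{s/8}/3\rfloor\ge1$, and let $\mathcal C$ consist of $3M$ sets from Lemma 4.1. Fix disjoint cells $Z_{ab}\subseteq\mathcal T$ for $a,b\in[k]$, and identify each with $[2s]$.

For a nonempty family $\mathcal X$ of $s$-element subsets of a cell $Z'$, define

$$\varphi_{\mathcal X}(A)=\max\big\{w(A\cap Z'):\ w\in\mathbb R_{\ge0}^{Z'},\ w(Z')\le2,\ w(x)\le1\text{ for all }x\in\mathcal X\big\}.$$

This function is XOS and at most $2$. It is at most $1$ when $A\cap Z'$ lies inside a member of $\mathcal X$.

A *grid* specifies, for each cell, families $X_{ab},Y_{ab}\subseteq\mathcal C$ of size $M$ with exactly one common member $z_{ab}$. Let $\bar Y_{ab}$ consist of the complements, within the cell, of the members of $Y_{ab}$. Put

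$$R_a=\bigcup_b(Z_{ab}\setminus z_{ab}),\qquad R'_b=\bigcup_a z_{ab}.$$

For a row $a$ and a column $b$, define

$$h_1^a=\max\{\chi_{\mathcal T},\max_{b'}\varphi_{X_{ab'}}\},\qquad c_1^a=h_1^a+\sum_{l<a}\chi_{R_l},$$

$$h_2^b=\max\{\chi_{\mathcal T},\max_{a'}\varphi_{\bar Y_{a'b}}\},\qquad c_2^b=h_2^b+\sum_{l<b}\chi_{R'_l}.$$

Users $3,\dots,n$ have cost $(k+1)\chi_{\mathcal T}$. All these functions are XOS and at most $k+1$.

The reference cover now gives $\bigcup_{a,b}z_{ab}$ to user 1 and all other tasks to user 2. It costs each of them $1$, for every $a$ and $b$. Under it, user 1 avoids every $R_l$ and user 2 avoids every $R'_l$.

Call an outcome *tight* if $h_1^a(A_1)\le9/8$, $h_2^b(A_2)\le9/8$, and users $3,\dots,n$ receive nothing.

### C. Analysis

**Theorem 5:** There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$, $\alpha\ge1$, $k=\lceil2000\alpha\rceil$ and $b_{max}\ge k+1$. If a $\frac1{500}$-truthful mechanism for XOS or subadditive costs has ratio $\alpha$ and uses $C$ bits, then

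$$C+2\ge\gamma\exp\Big(\tfrac18\big\lfloor m/(2k^2)\big\rfloor\Big).$$

*Proof:* If $M=0$, the claim holds for small $\gamma$. Otherwise we solve unique set disjointness on $[M]$ with $C+2$ bits.

The parties first pad their sets to size $M$, each using her own $M$ extra elements. They identify the resulting universe of size $3M$ with $\mathcal C$ by a public random bijection. They then choose a public uniform cell $(a,b)$ and use their sets as $X_{ab}$ and $Y_{ab}$. Every other cell receives an independent, public, uniformly random pair of $M$-element families with exactly one common member.

The first party can construct $c_1^a$, since it involves neither $Y_{ab}$ nor $z_{ab}$. The second party can construct $c_2^b$ in the same way. These are valid cost functions even when the inputs are disjoint. The parties simulate the mechanism, exchange two more bits, and answer "intersecting" exactly when the outcome is tight.

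By Lemma 5.1 below, they never err on disjoint inputs. On intersecting inputs, the grid is uniformly random and independent of $(a,b)$. By Lemma 5.2, they are then correct with probability at least $2/3$. Theorem 1 gives $C+2=\Omega(M)$. ■

*Lemma 5.1:* If the outcome on $(c_1^a,c_2^b)$ is tight, then $X_{ab}\cap Y_{ab}\ne\emptyset$.

*Proof:* We first show that if $\varphi_{\mathcal X}(A)\le9/8$, then some member of $\mathcal X$ contains all but at most $s/8$ tasks of $A'=A\cap Z'$. This is clear if $A'$ is empty. Otherwise let $d=\max_{x\in\mathcal X}|A'\cap x|$, and put weight $\min\{1/d,2/|A'|\}$ on each task of $A'$, where $1/0=\infty$. These weights are feasible, so $\min\{|A'|/d,2\}\le9/8$. Hence $|A'|-d\le d/8\le s/8$.

Apply this to both users in $Z_{ab}$. We obtain $x\in X_{ab}$ and $y\in Y_{ab}$ such that, within the cell, user 1 has at most $s/8$ tasks outside $x$ and user 2 has at most $s/8$ tasks inside $y$. The two users cover the cell, so $|y\setminus x|\le s/4$. By Lemma 4.1, $x=y$. ■

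*Lemma 5.2:* For every grid and uniformly random $(a,b)$, the outcome on $(c_1^a,c_2^b)$ is tight with probability at least $2/3$.

*Proof:* Fix $b$, and let $\eta=1/500$. Put $u_a=\chi_{\mathcal T}+\sum_{l\le a}\chi_{R_l}$. If $A$ avoids $R_a$, then $A\cap Z_{ab'}\subseteq z_{ab'}$ for all $b'$, and so $h_1^a(A)\le1$. It follows that

$$c_1^a-u_{a-1}=h_1^a-\chi_{\mathcal T}\ge0,\qquad c_1^a\le u_a.$$

Apply (5) to the pairs $(u_{a-1},c_1^a)$ and $(c_1^a,u_a)$, and add the results. This gives

$$E_{c_1^a}\big[(h_1^a-\chi_{\mathcal T})(A_1)\big]\le V(u_a)-V(u_{a-1})+2\eta.$$

The other users' reports do not depend on $a$, so the right side telescopes. By Lemma 4.3 with the reference cover, its average over $a$ is at most

$$\frac{24\alpha}k+\frac1{256}+\frac{9\eta}k+2\eta<\frac1{50}.$$

By Markov's inequality, $Pr[h_1^a(A_1)>9/8]\le0.16$. Fixing $a$ and averaging over $b$ gives the same bound for user 2.

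Finally, $\mathcal{OPT}\le2$, so one of users $3,\dots,n$ receives a task with probability at most $2\alpha/(k+1)\le0.001$. The outcome is therefore tight with probability at least $0.679$. ■

**Corollary 2:** Fix $n\ge2$. Consider communication-efficient mechanisms for XOS or subadditive costs that are truthful in expectation, or only $\frac1{500}$-truthful.

1) If $\sqrt m\le b_{max}\le\mathrm{poly}(m)$, every such mechanism has ratio $\Omega(\sqrt{m/\log m})$.

2) If $b_{max}=o(\sqrt{m/\log m})$, the optimal ratio is $\Theta(b_{max})$. It is attained by an individually rational mechanism whose outcome is independent of the bids.

*Proof:* If $k+1>b_{max}$, then $\alpha\ge(b_{max}-2)/2000$. Otherwise Theorem 5 applies and gives $m/k^2=O(\log m)$. Since also $\alpha\ge1$, in both cases

$$\alpha=\Omega\big(\min\{b_{max},\sqrt{m/\log m}\}\big).$$

For the upper bound in 2), give every task to user 1 and pay her $b_{max}$. This mechanism is truthful and individually rational, and it has ratio $b_{max}$ because $\mathcal{OPT}\ge1$. ■

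**Remarks:** The XOS algorithm of Theorem 2 solves a convex relaxation and rounds it with constant loss. Corollary 2 therefore rules out a general analogue of the Lavi–Swamy reduction [13] for covering in this model, even for two users.

## VI. Conclusion

We have studied crowdsensing auctions in which the cost of every bundle is private. For a fixed number of subadditive users and $m^3\le b_{max}\le\mathrm{poly}(m)$, the optimal ratio of communication-efficient universally truthful mechanisms is $\Theta(m)$. Truthfulness in expectation still forces ratio $\Omega(\sqrt{m/\log m})$. The logarithmic ratio sought by BidGuard therefore cannot be extended to this model, even if privacy is given up.

Our results do not close the gap between $\sqrt{m/\log m}$ and $m$ for truthfulness in expectation, or the logarithmic gap for universal truthfulness with XOS costs. They also do not determine the dependence on $n$, and they do not cover mechanisms restricted to submodular costs.
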